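# Data-Driven Distributionally Robust Control under Logical Constraints with a Horizon-Free Sample Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study the sample complexity of the Wasserstein distributionally robust program of Kordabad et al. for linear interacting agents under signal temporal logic (STL) chance constraints. For horizon $N$, disturbance dimension $n_x$ and radius $r$, its existing guarantee needs on the order of $r^{-\max\{Nn_x,2\}}$ samples. We assume Lipschitz predicates, light tails and concentration of measure (CoM), and take $r$ no larger than the CoM margin. We show that $m\,r^{-\max\{p,2\}}$ samples, up to logarithms and the noise scale, ensure with high confidence that every feasible input of the same program satisfies the chance constraint. Here $m$ counts predicate evaluations and $p$ is the dimension seen by one predicate. For $p\ge3$, $m\ge5$ and a Lipschitz concentration function, the count improves to $r^{-p}/(r^{-1/m}-1)$. Under one-sided CoM, this is the exact worst-case order for small $r$ and $m$ at most polynomial in $1/r$. We also show that the intermediate expectation constraint is certified with exponent $\max\{p,2\}$ when the dual multiplier is bounded below, and need not be otherwise.

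## I. Introduction

An autonomous agent that shares its workspace with others must often certify a plan from a limited record of disturbances. Consider a delivery robot that has to reach a dock within a minute while keeping clear of a forklift. Its disturbance sequence has hundreds of coordinates, although each elementary requirement concerns only a planar position at one instant. This paper asks which of these two dimensions governs the amount of data needed.

Such tasks can be expressed in signal temporal logic (STL) [2]. Kordabad et al. [1] formulate their synthesis as a chance-constrained program (CCP). They use concentration of measure (CoM), following [3], to pass to an expectation-constrained program (ECP), and then to a Wasserstein distributionally robust program (DRP) built from $M$ samples. Their main guarantee [1, Theorem 2] takes a ball large enough to contain the law of the whole disturbance sequence [4], [5]. The radius therefore decays as $M^{-1/\max\{Nn_x,2\}}$, which is $M^{-1/40}$ in their two-agent example. For that example and the same program, our results give $M^{-1/2}$ up to logarithms.

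**Related works.** Several works obtain radii near $M^{-1/2}$ from the complexity of a loss class. The first-order Wasserstein bound of [6, Corollary 2] has a residual term and assumes that each loss attains its Lipschitz constant at infinity. The bounds of [7], [8] have no residual, but require a compact sample space and a nondegenerate loss class with a finite entropy integral. The authors of [9] change the ambiguity set and assume a compact decision set. These results can be preferable for a fixed, moderately sized input set, but their hypotheses do not follow from those of [1]. Our bounds do not depend on the input set.

Under independence across time, the product ambiguity sets of [10] reduce the relevant dimension to $n_x$. They lead to a different program, centered at a measure with $M^N$ support points. Sample-based validation of STL plans is considered in [11], whereas we certify all feasible inputs simultaneously.

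Our proofs use several known ideas. Covering a min–max combination component by component is standard, see [12]. Treating small dual multipliers separately appears in [7], [8]. Semiconcavity of squared distances is used to reduce entropy in statistical optimal transport [13]. Our main lower bound is modeled on a Bloom filter [14].

**Contributions.** Let $m$ bound the number of predicate evaluations in the specification, and let $p$ bound the dimension seen by one predicate.

(a) Under assumptions implied by those of [1], the unchanged DRP certifies the CCP with sample exponent $\max\{p,2\}$, for radii up to the CoM margin (Theorem 1).

(b) For $p\ge3$, $m\ge5$ and a Lipschitz concentration function, order $r^{-p}/(r^{-1/m}-1)$ samples suffice at fixed confidence and noise scale (Theorem 2). For fixed $m$, the radius thus decays as $M^{-1/(p-1/m)}$, faster than the worst-case Wasserstein rate even in dimension $p$.

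(c) Under one-sided CoM, the order in (b) is optimal for this DRP in the worst case, jointly in $r$ and $m$, when $r$ is small and $m$ is at most polynomial in $1/r$ (Theorem 3).

(d) The bound in (a) also certifies the ECP when the dual multiplier is at least half the Lipschitz constant. Without this restriction, the exponent of [1] cannot be improved for the ECP in general (Proposition 2).

**Outline.** Section II fixes the dynamics and specifications, and Section III states the programs and assumptions. Section IV proves the guarantees. Section V gives three analytical case studies that provide lower bounds, and Section VI concludes.

## II. Preliminaries

### A. Dynamics

As in [1], the joint state $z_k\in\mathbb R^{n_z}$ of the controlled and uncontrollable agents satisfies
$$z_{k+1}=\bar Az_k+\bar Cu_k+[w_k^\top,\theta_k^\top]^\top,\qquad 0\le k<N,$$
with known matrices and known $z_0$. We write $u,w,\theta$ for the stacked sequences. The input $u$ ranges over an arbitrary set $\mathbb U$. The uncertainty $\theta$ of the other agents ranges over a nonempty compact set $\mathbb T$. The disturbance $w$ has an unknown law $P$ on a closed set $\mathbb W\subseteq\mathbb R^{Nn_x}$. Independence across time is not needed.

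By linearity and [1, Proposition 1],
$$z_k=\bar z_k(u)+\Theta_k\theta+H_kw,\qquad \|H_k\|\le L_2:=\Big(\sum_{i<N}\|\bar A^i\|^2\Big)^{1/2},$$
where $\|\cdot\|$ is the Euclidean norm or its induced norm.

### B. STL specifications

Let $\varphi$ be an STL formula of horizon at most $N$ with predicates $\{\alpha_j\ge0\}$, $1\le j\le\mathcal J$. Its robustness is computed from the values $\alpha_j(z_k)$. Negation changes the sign, conjunction and *always* ($\Box$) take minima, disjunction and *eventually* ($\Diamond$) take maxima, and *until* takes a maximum of minima. Let $\varrho(u,w,\theta)$ be the robustness at time zero. We exclude the trivial case in which it is infinite.

**Assumption 1** (Lipschitz predicates). Each $\alpha_j$ is $L_1$-Lipschitz, with $L_1>0$. We set $L:=L_1L_2$.

After negations are moved to the predicates, $\varrho$ is a finite min–max expression $\Lambda$ in terms $\pm\alpha_j(z_k)$, which we call *atoms*. Let $m$ be an upper bound on the number of distinct atoms. One can take $m=2\mathcal J(N+1)$ for any nesting depth. By induction on the expression, $\Lambda$ is nondecreasing in each argument, and
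$$|\Lambda(x)-\Lambda(x')|\le\max_a|x_a-x'_a|,\qquad \omega(\Lambda(x))=\Lambda\big((\omega(x_a))_a\big)\tag{1}$$
for every nondecreasing function $\omega$.

Let $\Pi_j$ be an orthogonal projection with $\alpha_j(z)=\alpha_j(\Pi_jz)$, and let $p\ge1$ be an integer bounding the ranks of all $\Pi_jH_k$. One can always take $p\le\min\{n_z,Nn_x\}$. Reachability and pairwise avoidance in the plane allow $p=2$.

For the atom $a=(\pm,j,k)$, let the $p$ columns of $O_a$ be an orthonormal basis of the range of $\Pi_jH_k$, padded with zeros. Set $V_a:=O_a^\top\Pi_jH_k/L_2$ and
$$\phi_a(\zeta):=\big[\pm\alpha_j\big(\Pi_j(\bar z_k(u)+\Theta_k\theta)+L_2O_a\zeta\big)-r_0\big]/L,$$
where $r_0>0$ is the required robustness level. Each $\phi_a$ is 1-Lipschitz on $\mathbb R^p$, and
$$f_{u,\theta}(w):=\frac{\varrho(u,w,\theta)-r_0}{L}=\Lambda\big((\phi_a(V_aw))_a\big).\tag{2}$$
Only the functions $\phi_a$ depend on $(u,\theta)$. By (1), $f_{u,\theta}$ is 1-Lipschitz for the seminorm
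$$|w|_*:=\max_a\|V_aw\|\le\|w\|.$$

## III. Chance-constrained program

Given a cost $J$ and a tolerance $\varepsilon\in(0,1)$, the CCP of [1] is
$$\min_{u\in\mathbb U}J(u)\quad\text{s.t.}\quad P\{\varrho(u,w,\theta)\ge r_0\}\ge1-\varepsilon,\quad\forall\theta\in\mathbb T.\tag{3}$$
We call an input *safe* if it is feasible for (3).

### A. Concentration of measure

**Assumption 2** (One-sided CoM). We have $\mathbb E\|w\|<\infty$, and there is a function $h:[0,\infty)\to[0,1]$ such that
$$P\{f<\mathbb Ef-s\}\le h(s)$$
for all $s\ge0$ and all 1-Lipschitz $f:\mathbb W\to\mathbb R$. The *CoM margin* is a fixed $t>0$ with $h(t)\le\varepsilon$.

The two-sided property assumed in [1] implies Assumption 2, with $t=h^{-1}(\varepsilon)$. We repeatedly use its consequence
$$f\text{ is 1-Lipschitz and }P\{f\le0\}>\varepsilon\quad\Longrightarrow\quad\mathbb Ef\le t.\tag{4}$$
Indeed, $\mathbb Ef>t$ would give $\{f\le0\}\subseteq\{f<\mathbb Ef-t\}$.

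**Assumption 3** (Light tails). There is $R\ge t$ with $\mathbb E\exp(|w|_*/R)\le2$.

The tail assumption of [1] implies $\mathbb Ee^{\|w\|}<\infty$, and hence Assumption 3 by Jensen's inequality. For $w\sim\mathcal N(0,\sigma^2I)$, Gaussian concentration [15] allows
$$h(s)=e^{-s^2/(2\sigma^2)},\qquad R=\max\big\{t,\ 2\sigma(\sqrt p+\sqrt{2\log m})\big\}.\tag{5}$$

### B. Data-driven formulation

The ECP of [1] replaces the constraint in (3) by the stronger condition
$$\mathbb E\varrho(u,w,\theta)-Lt\ge r_0,\qquad\forall\theta\in\mathbb T.\tag{6}$$
Given independent samples $w^1,\dots,w^M$ from $P$ and a radius $r$, the DRP of [1, Theorem 2] is
$$\begin{aligned}\inf_{u\in\mathbb U,\ \lambda\ge0,\ y}\quad&J(u)\\ \text{s.t.}\quad&\inf_{w\in\mathbb W,\ \theta\in\mathbb T}\big[\varrho(u,w,\theta)+\lambda\|w-w^i\|\big]\ge y^i,\quad\forall i,\\ &\frac1M\sum_{i=1}^My^i-\lambda r-Lt\ge r_0.\end{aligned}\tag{7}$$
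Its feasible set shrinks as $r$ grows, so a guarantee at one radius applies to all larger radii. We write $\hat P$ and $\hat{\mathbb E}$ for empirical probability and expectation.

## IV. Guarantees for the distributionally robust program

In this section, we first reduce safety to three empirical inequalities, and then establish them in two ways. The letter $C$ denotes constants that depend only on $p$ and, in Section IV-C, on the parameter $\kappa$ introduced there.

We use three standard facts, in which $\mathcal N(s)$ is a covering number in the supremum norm.

**(F1)** For a totally bounded class $\mathcal H$ of measurable functions with values in $[0,2b]$, and $0<\gamma<2b$, with probability at least $1-\beta/4$,
$$\sup_{g\in\mathcal H}(\hat{\mathbb E}-\mathbb E)g\le8\gamma+\frac C{\sqrt M}\Big(\int_\gamma^{2b}\sqrt{\log\mathcal N(s)}\,ds+b\sqrt{\log(4/\beta)}\Big).$$
This is the truncated Dudley bound [16], combined with symmetrization and the bounded differences inequality [17].

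**(F2)** On $[-\ell,\ell]^p$, the $\Gamma$-Lipschitz functions bounded in absolute value by $\Gamma\ell$ satisfy $\log\mathcal N(s)\le C(\Gamma\ell/s)^p$ [18]. The convex ones among them satisfy $\log\mathcal N(s)\le C(\Gamma\ell/s)^{p/2}$ [19].

**(F3)** A binomial variable with mean at most $x/2$ is at least $x$ with probability at most $e^{-x/6}$ [17].

### A. Reduction to empirical inequalities

In the lemmas and proofs of this section, we divide $w$, $f_{u,\theta}$, $t$ and $r$ by $R$. Thus $R=1$, and we consider $0<r\le t\le1$. Define
$$b:=2\log(128/r),\qquad\mathbb B:=\{w\in\mathbb W:|w|_*\le b\},\qquad Y(w):=2|w|_*\mathbf 1\{|w|_*>b\}.$$

Let $\mathcal G$ consist of the functions $g(w)=\Lambda((d_a(V_aw))_a)$ with 1-Lipschitz $d_a:\mathbb R^p\to[0,2b]$. Let $\mathcal D\subseteq\mathcal G$ consist of those for which $P\{g=0\}>\varepsilon$ and
$$d_a=\min\{\operatorname{dist}(\cdot,S_a),2b\}$$
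for some sets $S_a$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$. For $g\in\mathcal G$, put
$$\check g(w):=\inf_{w'\in\mathbb W}\big[g(w')+\tfrac12\|w-w'\|\big].$$

**Lemma 1.** *Under Assumptions 1–3, every feasible input of (7) is safe if*

- *(E1)* $\hat{\mathbb E}Y\le r/8$,
- *(E2)* $(\hat{\mathbb E}-\mathbb E)[\check g\mathbf 1_{\mathbb B}]<t/4$ *for all* $g\in\mathcal G$,
- *(E3)* $\hat{\mathbb E}[g\mathbf 1_{\mathbb B}]<t+r/4$ *for all* $g\in\mathcal D$.

*Proof.* Let $(u,\lambda,y)$ be feasible. Set $\mu=\lambda/L$ and $\bar y^i=(y^i-r_0)/L$. For every $\theta$, the function $f=f_{u,\theta}$ satisfies
$$\bar y^i\le\inf_{w\in\mathbb W}[f(w)+\mu\|w-w^i\|]\le f(w^i),\qquad\frac1M\sum_i\bar y^i\ge t+\mu r.\tag{8}$$

Suppose that $P\{f<0\}>\varepsilon$ for some $\theta$. By (4) and $\mathbb E|w|_*\le\log2$, we have $f(w)\le2+|w|_*$. Hence $f\le2b$ on $\mathbb B$, and $f\le Y$ on $\mathbb W\setminus\mathbb B$.

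Form $g$ from the sets $S_a=\{\phi_a<0\}$. We have $\min\{\phi_a,2b\}\le d_a$ and $\mathbf 1\{d_a>0\}\le\mathbf 1\{\phi_a\ge0\}$, so (1) gives
$$\min\{f,2b\}\le g,\qquad g=0\text{ on }\{f<0\}.\tag{9}$$
In particular, $g\in\mathcal D$.

If $\mu\ge1/2$, then (E1) and (E3) give $\hat{\mathbb E}f<t+3r/8$, contradicting (8).

If $\mu<1/2$ and $w^i\in\mathbb B$, then for every $w\in\mathbb W$,
$$\bar y^i\le\min\{2b,\ f(w)+\tfrac12\|w-w^i\|\}\le g(w)+\tfrac12\|w-w^i\|.$$
Thus $\bar y^i\le\check g(w^i)$. The function $2\check g$ is nonnegative and 1-Lipschitz, and it vanishes at the zeros of $g$ in $\mathbb W$. By (4), $\mathbb E\check g\le t/2$. Now (E1) and (E2) give
$$\frac1M\sum_i\bar y^i<\frac t2+\frac t4+\frac r8<t,$$
which again contradicts (8). ∎

**Lemma 2.** *Under Assumptions 1–3, $\mathbb EY\le r/16$, and (E1) fails with probability at most $e^{-Mr/64}$. The classes $\{g\mathbf 1_{\mathbb B}:g\in\mathcal G\}$ and $\{\check g\mathbf 1_{\mathbb B}:g\in\mathcal G\}$ both satisfy $\log\mathcal N(s)\le Cm(b/s)^p$.*

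*Proof.* Outside $\mathbb B$, we have $e^{Y/4}\le e^{|w|_*-b/2}$. Hence
$$\mathbb Ee^{Y/4}\le1+2e^{-b/2}=1+r/64.$$
This gives $\mathbb EY\le r/16$. Markov's inequality applied to $\exp(\sum_iY(w^i)/4)$ bounds the failure probability of (E1) by $e^{Mr/64-Mr/32}$.

For $w\in\mathbb B$, the infimum defining $\check g(w)$ can be restricted to $\|w'-w\|\le4b$, since $0\le g\le2b$. Such points satisfy $|w'|_*\le5b$. By (1), changing every $d_a$ by at most $s$ on $[-5b,5b]^p$ therefore changes both $g$ and $\check g$ by at most $s$ on $\mathbb B$. Apply (F2) to each $d_a$. ∎

### B. A horizon-free exponent

In the original units, set $\chi:=(R/r)\log^2(3R/r)$.

**Theorem 1. (Sample size for general predicates)** *Let Assumptions 1–3 hold, $0<r\le t$ and $\beta\in(0,1)$. There is a constant $C$, depending only on $p$, such that if*
$$M\ge C\big(m\,\chi^{\max\{p,2\}}+\chi^2\log(4/\beta)\big),\tag{10}$$
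*then, with probability at least $1-\beta$, every feasible point $(u,\lambda,y)$ of (7) has the following properties:*

1. *The input $u$ is feasible for CCP (3).*
2. *If $\lambda\ge L/2$, then $u$ also satisfies the ECP constraint (6).*

*Proof.* Apply (F1) with $\gamma=r/64$ to the two classes in Lemma 2. The integral $\int_\gamma^{2b}(b/s)^{p/2}ds$ is at most $Cb$ for $p=1$, at most $b\log(128b/r)$ for $p=2$, and at most $Cr(b/r)^{p/2}$ for $p\ge3$. Each bound is at most $Cr\chi^{\max\{p,2\}/2}$.

Consequently, under (10), with probability at least $1-\beta$, (E1) holds and both suprema in (F1) are below $r/4$. This gives (E2). It also gives (E3), because $\mathbb Eg\le t$ on $\mathcal D$ by (4). Lemma 1 proves the first statement.

For the second, let $f=f_{u,\theta}$, and let $g$ be $f-f(0)+b$ clipped to $[0,2b]$. By (1) and (2), $g\in\mathcal G$. On $\mathbb B$ the clipping has no effect, and outside $\mathbb B$ we have $|f-f(0)+b|\le Y$. Hence
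$$(\hat{\mathbb E}-\mathbb E)f\le r/4+r/8+r/16<r/2.$$
When $\mu\ge1/2$, (8) gives $\mathbb Ef\ge t$, which is (6). ∎

For Gaussian noise and fixed $\mathcal J,p,\sigma,t,r,\beta$, (5) shows that (10) is linear in $N$ up to logarithms. Moreover, if one fixes $\lambda=L$, the infimum over $w$ in (7) is attained at $w^i$, and only the minimization over $\theta$ remains.

The argument also covers the stronger constraint discussed in [1], in which the other agents may react to the disturbance.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $\operatorname{rank}\Pi_j\le p$ and $\|\Pi_j\Theta_k\theta\|\le L_2R$ for all $j$, $k$ and $\theta\in\mathbb T$. Under (10), possibly with a larger $C$, with probability at least $1-\beta$ every feasible input of (7) satisfies*
$$P\{\varrho(u,w,\theta)\ge r_0\ \text{for all }\theta\in\mathbb T\}\ge1-\varepsilon.$$

*Proof.* Choose $O_a$ to span the range of $\Pi_j$, which leaves $|\cdot|_*$ unchanged. After normalization,
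$$f:=\min_\theta f_{u,\theta}=\min_\theta\Lambda\big((\phi_a(V_aw+v_a(\theta)))_a\big),$$
where $\phi_a$ now depends only on $u$, and the fixed maps $v_a$ satisfy $\|v_a(\theta)\|\le1$. This $f$ satisfies (8) and is 1-Lipschitz for $|\cdot|_*$.

Insert the same shifts and minimum in the definition of $\mathcal G$, and let $\mathcal D=\{g\in\mathcal G:P\{g=0\}>\varepsilon\}$. Clipping $f$ to $[0,2b]$ gives a member of $\mathcal G$ satisfying (9), so Lemma 1 still holds. Lemma 2 holds with the cube $[-6b,6b]^p$. The proof of the first statement of Theorem 1 now applies. ∎

### C. A sharper bound

Theorem 1 controls all empirical means to accuracy $r$, which is more than (E3) requires. If $g\in\mathcal D$ has mean close to $t$, then CoM leaves little probability just above its zero set. The next assumption quantifies this.

**Assumption 4** (Regular concentration function). There is $\kappa\ge R/t$ such that $h(t-s)\le\varepsilon+\kappa s/R$ for $0\le s\le t$.

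Every Lipschitz $h$, including (5), satisfies this assumption. Note that $\kappa\ge1$. For $0<x<1$, define
$$\psi(x):=x^{-1/m}-1,\qquad\mathsf M(x):=x^{-p}/\psi(x).$$
With $v=m^{-1}\log(1/x)$, we have $\psi(x)=ve^v\cdot(1-e^{-v})/v$, and the last factor decreases in $v$. Thus, for $A\ge1$,
$$\frac{\log(1/x)}m\le\psi(x)\le\frac{x^{-1/m}\log(1/x)}m,\qquad\psi(x/A)\le A^{1/m}\Big(1+\frac{\log A}{\log(1/x)}\Big)\psi(x).\tag{11}$$

The following lemma shows that a layer of small probability cannot contain many samples.

**Lemma 3.** *Let Assumptions 1–3 hold, and let $p\ge3$, $m\ge5$, $\kappa\ge1$ and $0<\delta<1$. Put*
$$s_j=2^j\delta,\qquad\tau_j=2^{-3j/2}+5e^3\kappa s_j,$$
*and let $j_1$ be the largest integer with $s_{j_1}\le\sqrt\delta$. If $M\ge C_0\mathsf M(\delta)$ for a sufficiently large $C_0=C_0(p,\kappa)$, then with probability at least $1-4e^{-M\delta}$,*
$$P\{0<g<3s_j\}\le5\kappa s_j\quad\Longrightarrow\quad\hat P\{s_j<g\le2s_j\}\le2\tau_j\tag{12}$$
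*for all $g\in\mathcal G$ and $0\le j\le j_1$.*

*Proof.* Fix $j$, and write $s=s_j$ and $\ell=\lceil M\tau_j\rceil$. Call a sample *near* if $|w^i|_*\le2(j+1)$. Since $2e^{-2(j+1)}\le\tau_j/2$, Assumption 3 and (F3) show that at most $M\tau_j$ samples are not near, except with probability $e^{-M\tau_j/6}$.

Partition the ball of radius $2(j+1)$ in $\mathbb R^p$ into $K\le C((j+1)/s)^p$ Borel cells of diameter less than $s$. Given $g$ and an atom $a$, label a cell $0$ if $d_a\le s$ throughout it, $2$ if $d_a>2s$ throughout it, and $1$ otherwise. At every point of a cell, its label $e_a$ satisfies
$$\mathbf 1\{d_a>s\}+\mathbf 1\{d_a\ge3s\}\le e_a\le\mathbf 1\{d_a>0\}+\mathbf 1\{d_a>2s\}.$$
Both bounds are nondecreasing functions of $d_a$. Let $e$ be the vector of labels at the points $V_aw$. By (1), on $\{|w|_*\le2(j+1)\}$,
$$\{s<g\le2s\}\subseteq\{\Lambda(e)=1\}\subseteq\{0<g<3s\}.\tag{13}$$

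Suppose that $g$ satisfies the premise of (12) and that $\ell$ near samples lie in $\{s<g\le2s\}$. For each atom, erase all labels except those of the cells visited by these $\ell$ samples. Let $E$ be the set of $w$ for which every $V_aw$ lies in a cell still labeled for $a$, and $\Lambda(e)=1$. By (13), $E$ contains $\ell$ samples and $P(E)\le5\kappa s$.

The set $E$ belongs to a deterministic family indexed by partial labelings. For one atom, the number of labelings of at most $\ell$ cells is at most $(3eK/\ell)^\ell$ if $\ell\le K$, and at most $4^K$ otherwise. In both cases it is at most $(1+9K/\ell)^\ell$.

Set $\pi=5e^2\kappa s/\tau_j\le1/e$. By a union bound, the probability that some member of the family has measure at most $5\kappa s$ and contains $\ell$ samples is at most
$$(1+9K/\ell)^{m\ell}\binom M\ell(5\kappa s)^\ell\le\big[(1+9K/\ell)^m\,\pi/e\big]^\ell.\tag{14}$$

We have $\pi\le A\delta$ with $A=5e^2\kappa2^{5j/2}$. Since $\psi$ is decreasing and $m\ge5$, (11) gives
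$$\psi(\delta)\le\psi(\pi/A)\le C(j+1)2^{j/2}\psi(\pi).$$
Using $\ell\ge M2^{-3j/2}$ and $M\ge C_0\delta^{-p}/\psi(\delta)$, we obtain
$$\frac{9K}\ell\le\frac C{C_0}(j+1)^{p+1}2^{-(p-2)j}\psi(\pi)\le\psi(\pi).$$
Because $p\ge3$, one choice of $C_0$ makes the last inequality hold for all $j$. Thus $(1+9K/\ell)^m\le1/\pi$, and (14) is at most $e^{-\ell}$.

Outside these two exceptional events, the layer contains at most $M\tau_j+\ell-1\le2M\tau_j$ samples. Finally, if $M\delta\ge1$,
$$\sum_j2e^{-M\tau_j/6}\le2\sum_{j\ge0}e^{-2^jM\delta}\le4e^{-M\delta}.$$
If $M\delta<1$, the claim is vacuous. ∎

**Theorem 2. (Sample size under regular concentration)** *Let Assumptions 1–4 hold, $p\ge3$, $m\ge5$, $0<r\le t/2$ and $\beta\in(0,1)$. There is a constant $C$, depending only on $p$ and $\kappa$, such that if*
$$M\ge C\left(\frac{(R/r)^p}{(R/r)^{1/m}-1}+\chi^2\log\frac4\beta\right),\tag{15}$$
*then, with probability at least $1-\beta$, every feasible input of (7) is feasible for CCP (3).*

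*Proof.* Set $\delta=r/(2400\kappa)$ and use the notation of Lemma 3. Since $\mathsf M(\delta)\le(2400\kappa)^p\mathsf M(r)$, condition (15) lets us assume
$$M\ge C_0\mathsf M(\delta),\qquad M\ge C_0(b/\delta)^2\log(4/\beta),$$
with $C_0=C_0(p,\kappa)$ as large as needed. By (11),
$$m/M\le C_0^{-1}\delta^{p-1/5}\log(1/\delta).\tag{16}$$
We also have $b\le C\log(1/\delta)$ and $t\ge1/\kappa$. Lemma 2 and (F1) with $\gamma=t/64$ then show that (E1) and (E2) each fail with probability at most $\beta/4$. The same holds for (12). It remains to prove (E3).

*Large values of $g$.* Let $\omega(x)=\min\{x,\,2(x-s_{j_1})_+\}$. For $d=\min\{\operatorname{dist}(\cdot,S),2b\}$, the function
$$\|\zeta\|^2-d(\zeta)^2=\max\Big\{\sup_{v\in S}\big(2v^\top\zeta-\|v\|^2\big),\ \|\zeta\|^2-4b^2\Big\}$$
is convex. On $[-b,b]^p$, it is $Cb$-Lipschitz and bounded by $Cb^2$. The map $x\mapsto\omega(\sqrt x)$ has Lipschitz constant at most $1/s_{j_1}\le2/\sqrt\delta$. By (F2) and (1), the class $\{\omega(g)\mathbf 1_{\mathbb B}:g\in\mathcal D\}$ therefore satisfies
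$$\log\mathcal N(s)\le Cm\big(b^2/(s\sqrt\delta)\big)^{p/2}.$$

Apply (F1) with $\gamma=\delta$. We have $\int_\delta^{2b}s^{-p/4}ds\le Cb^{1/4}\delta^{-(p-3)/4}$. By (16), the entropy term is at most
$$CC_0^{-1/2}\,\delta^{p/8+13/20}\log^{p/2+3/4}(1/\delta).$$
The exponent of $\delta$ is at least $41/40$, so this is at most $\delta$ for large $C_0$. The confidence term is also at most $\delta$. Since $0\le\omega(g)\le g$, with probability at least $1-\beta/4$,
$$\hat{\mathbb E}[\omega(g)\mathbf 1_{\mathbb B}]\le\mathbb Eg+10\delta,\qquad\forall g\in\mathcal D.\tag{17}$$

*Small values of $g$.* Fix $g\in\mathcal D$, and put $\Delta=t-\mathbb Eg$, which is nonnegative by (4). For $s>0$ with $\Delta+s\le t$, Assumptions 2 and 4 give
$$P\{g<s\}\le h(t-\Delta-s)\le\varepsilon+\kappa(\Delta+s).$$
Subtracting $P\{g=0\}>\varepsilon$ yields $P\{0<g<s\}\le\kappa(\Delta+s)$. This also holds when $\Delta+s>t$, because $\kappa t\ge1$.

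Let $j_0\ge0$ be the first index with $2s_{j_0}\ge\Delta$. Then $s_{j_0}\le\delta+\Delta$, and the premise of (12) holds for every $j\ge j_0$. Pointwise,
$$g\le s_{j_0}+\sum_{j=j_0}^{j_1}2s_j\mathbf 1\{s_j<g\le2s_j\}+\omega(g),$$
where the sum may be empty. Summing two geometric series gives
$$\sum_{j=0}^{j_1}4s_j\tau_j\le4\delta\sum_{j\ge0}2^{-j/2}+20e^3\kappa\sum_{j=0}^{j_1}s_j^2\le(14+536\kappa)\delta.$$
Combining these bounds with (12) and (17), we get
$$\hat{\mathbb E}[g\mathbf 1_{\mathbb B}]\le\Delta+\mathbb Eg+561\kappa\delta<t+r/4.$$
This is (E3), and Lemma 1 completes the proof. ∎

**Remark 1.** For fixed $\beta$, the first term of (15) dominates up to a constant. By (11), it has order $(R/r)^{p-1/m}$ when $m\le\log(R/r)$, and order $m(R/r)^p/\log(R/r)$ otherwise. Since $m$ and $p$ are upper bounds, smaller specifications are covered by increasing them to $5$ and $3$.

## V. Case studies

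We now give three examples that limit further improvement. In each, the uncontrollable agents have zero dynamics and do not enter the specification, so we omit $\theta$. We use the fact that, when $L=1$, an input with $\hat{\mathbb E}f_u\ge t+r$ is feasible for (7), with $\lambda=1$ and $y^i=\varrho(u,w^i)$.

### A. A specification that stores its samples

In this example, the input selects a stored set of points. The specification accepts the stored samples but rarely accepts a fresh disturbance because of them.

**Theorem 3. (Lower bound on the sample size)** *Fix $\varepsilon\in(0,1)$ and $p\ge2$. There are $h,t,R,\kappa$ and positive constants $c,r_1,M_0$, depending only on $\varepsilon$ and $p$, with the following property. For every $m\ge2$ and $0<r\le r_1$, there is an instance satisfying Assumptions 1–4 with these parameters that has a finite input set and no safe input. Nevertheless, (7) is feasible with probability at least $1/3$ whenever*
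$$M_0\le M\le c\max\Big\{r^{-2},\ \frac{r^{-p}}{(m/r)^{1/m}-1}\Big\}.\tag{18}$$

*Proof. Disturbance.* Take $N=1$ and $w=(Z,X_1,\dots,X_m)$ with independent components. Here $Z$ is standard normal, with distribution function $\Phi$, and each $X_a$ is uniform on $[0,1]^{p-1}$. Put $T(x)=\mathbb E(Z-x)_+$, a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Define
$$h(T(x))=\Phi(x),\qquad h(0)=1,\qquad q=\Phi^{-1}(\varepsilon),\qquad t=T(q).$$

Since $w$ is a 1-Lipschitz image of a standard Gaussian vector, it suffices to verify Assumption 2 on Gaussian space. Suppose that $f$ is 1-Lipschitz and $E=\{f<\mathbb Ef-T(x)\}$ has measure $\Phi(x')$ with $x'>x$. Gaussian isoperimetry [15] states that $P\{\operatorname{dist}(\cdot,E)>s\}\le1-\Phi(x'+s)$ for $s\ge0$. Integration gives $\mathbb E\operatorname{dist}(\cdot,E)\le T(x')<T(x)$. This contradicts $f\le\mathbb Ef-T(x)+\operatorname{dist}(\cdot,E)$.

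Atom $a$ will see only $(Z,X_a)$, so $|w|_*\le|Z|+\sqrt p$. This gives Assumption 3 with some $R\ge1$ independent of $m$. Assumption 4 holds because $h$ is bounded and is smooth near $t$.

*Parameters.* Set
$$\eta=\Phi(q)-\Phi(q-1),\qquad\gamma=2r/\Phi'(q),\qquad\delta=2(\gamma+r)/\eta.$$
For small $r_1$, we have $\delta<1$ and $\Phi(q+\gamma)-r>\varepsilon$. Also set
$$v=\log(m/r)\ge1,\qquad\ell=\min\{m,\lceil v\rceil\},\qquad G=\lfloor m/\ell\rfloor,\qquad\nu=e^{-v/\ell}.$$
Then
$$G\nu^\ell\le r,\qquad G\nu\,\psi(r/m)\ge1/11,\qquad\nu\ge\sqrt r/3.\tag{19}$$
The first inequality holds because $\nu^\ell=r/m$. If $\ell=\lceil v\rceil$, the others follow from $\nu\ge1/e$, $G\ge m/(4v)$ and $\psi(r/m)\ge v/m$. Otherwise $\ell=m<v$, and they follow from $\nu=(r/m)^{1/m}$ and $\nu\psi(r/m)=1-e^{-v/m}$.

*Specification.* Choose disjoint groups $I_1,\dots,I_G$ of $\ell$ atoms each, and a finite $\delta$-net of $[q-1,q]\times[0,1]^{p-1}$ contained in that set. For a tuple $S=(S_a)$ of subsets of the net, define
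$$F_S(w)=\max_{l\le G}\ \min_{a\in I_l}\big(2\delta-\operatorname{dist}((Z,X_a),S_a)\big)_+.$$
List the tuples with $P\{F_S>0\}\le r$ as $S^1,\dots,S^{n_*}$. The list includes the tuple of empty sets.

Let $\mathbb U=\{3,6,\dots,3n_*\}$. The controlled state at time one is $w$, with $u$ added to the first coordinate of each $X_a$. Let $\zeta_a=(Z,X_a)+u\mathbf e_2$ denote the corresponding $p$ state coordinates, where $\mathbf e_2$ is the second unit vector. Define
$$\alpha_a=r_0-\gamma+\max\Big\{(\zeta_a)_1-q,\ \Big(2\delta-\operatorname{dist}\big(\zeta_a,\textstyle\bigcup_n(S_a^n+3n\mathbf e_2)\big)\Big)_+\Big\}$$
and
$$\varphi=\Diamond_{[1,1]}\bigvee_{l\le G}\bigwedge_{a\in I_l}\{\alpha_a\ge0\}.$$
Here $L=1$. For $u=3n$, all translated copies other than the $n$-th are at distance at least $2>2\delta$. Therefore
$$f_{3n}=\max\{Z-q,\ F_{S^n}\}-\gamma.$$
It follows that $P\{f_{3n}<0\}\ge\Phi(q+\gamma)-r>\varepsilon$, so no input is safe.

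*Feasibility for $M\le cr^{-2}$.* Every input satisfies $\hat{\mathbb E}f_u\ge\hat{\mathbb E}(Z-q)_+-\gamma$, and $\gamma+r$ is at most a fixed multiple of $\sqrt{c/M}$. For small $c$ and large $M_0$, the central limit theorem gives $\hat{\mathbb E}f_u\ge t+r$ with probability at least $1/3$.

*Feasibility for $M\le cr^{-p}/\psi(r/m)$.* Split $[q-1,q]$ into consecutive intervals of length $\delta$, the last possibly shorter. Let
$$n_0=\big\lfloor\nu/\big(7(4\delta)^{p-1}\big)\big\rfloor.$$
Since $\delta$ is a fixed multiple of $r$, (19) gives $n_0\ge c'\nu r^{1-p}\ge c'r^{-1/2}/3$ for small $r_1$ and some $c'>0$. It also gives $M\delta\le Gn_0/2$ for small $c$. Consider the following three events:

- Each interval contains at most $Gn_0$ of the values $Z^i$.
- $\hat P\{q-1\le Z\le q\}\ge\eta/2$.
- $\hat{\mathbb E}(Z-q)_+\ge t$.

By (F3), the first fails with probability at most $\lceil1/\delta\rceil e^{-Gn_0/6}$, which is below $0.05$ for small $r_1$. For large $M_0$, the law of large numbers and the central limit theorem give the other two probabilities at least $0.95$ and $0.45$. All three therefore hold with probability at least $1/3$.

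On this event, distribute the samples with $Z^i\in[q-1,q]$ among the groups, giving each group at most $n_0$ samples from each interval. For every sample $i$ in group $l$ and every $a\in I_l$, insert into $S_a$ a net point within $\delta$ of $(Z^i,X_a^i)$. Then $F_S\ge\delta$ at all these samples.

For a fresh disturbance, condition on $Z=z$. A point of $S_a$ can be at distance less than $2\delta$ from $(z,X_a)$ only if it came from a sample with $|Z^i-z|<3\delta$. There are at most $7n_0$ such points. The term of atom $a$ in $F_S$ is thus positive with conditional probability at most $7n_0(4\delta)^{p-1}\le\nu$. Independence of the $X_a$ gives $P\{F_S>0\}\le G\nu^\ell\le r$.

Hence $S=S^n$ for some $n$, and
$$\hat{\mathbb E}f_{3n}\ge\hat{\mathbb E}(Z-q)_++\delta\eta/2-\gamma\ge t+r.$$
The input $3n$ is feasible for (7). ∎

**Remark 2.** Let $p\ge3$ and $5\le m\le r^{-B}$ for a fixed $B$. By (11), $\psi(r/m)\le2(1+B)\psi(r)$, and we also have $\mathsf M(r/R)\le R^p\mathsf M(r)$. Consider all instances with the parameters $h,t,R,\kappa$ of Theorem 3, and fix $\beta<1/3$. For small $r$, Theorems 2 and 3 show that the worst-case sample size from which (7) certifies (3) with confidence $1-\beta$ is
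$$\Theta\!\left(\frac{r^{-p}}{r^{-1/m}-1}\right),$$
with constants independent of $m$ and $r$. The construction uses a large input set and the exact one-sided Gaussian concentration function. We do not claim this lower bound under two-sided CoM.

### B. Dependence on the horizon

The next example uses one simple predicate and applies to any CoM margin, including those of [1].

**Proposition 1. (Nearly linear growth in the horizon)** *Fix $t,r>0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for arbitrarily large $N$, some scalar system with standard Gaussian noise, $p=1$ and $m=N$ has no safe input, while (7) is always feasible if $M\le cN/\log N$.*

*Proof.* Let $x_{k+1}=u_k+w_k$ with independent standard normal $w_k$. Take $\mathbb U=\mathbb R^N$ and $\alpha(x)=r_0+t+r-|x|$, so that $L=1$. Put $\nu=P\{|w_0|\le t+r\}<1$. Given $G\ge2$, take the least $\ell$ with $G\nu^\ell<1-\varepsilon$, and set
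$$N=G\ell,\qquad\varphi=\bigvee_{l=1}^G\Box_{[(l-1)\ell+1,\ l\ell]}\{\alpha\ge0\}.$$
Then $G\ge cN/\log N$.

Among intervals of a given length, the centered one has the largest Gaussian measure. Thus $P\{\varrho\ge r_0\}\le G\nu^\ell<1-\varepsilon$ for every input. If $M\le G$, choose $u$ to cancel $w^i$ on the $i$-th block of times. Then $f_u(w^i)=t+r$ for all $i$, so $u$ is feasible. ∎

### C. Comparing the CCP, the ECP and CVaR

Finally, we show why the second statement of Theorem 1 needs a condition on $\lambda$.

**Proposition 2. (The ECP retains the horizon in its exponent)** *For all $N\ge2$ and $M\ge1$, there is an instance with $n_x=m=p=1$ that satisfies the assumptions of [1] with constants independent of $M$, and has the following property. If $r\le\frac14(4M)^{-1/N}$, then (7) always has a feasible input that violates (6).*

*Proof.* Let $n=\lceil(4M)^{1/N}\rceil$ and $x_{k+1}=x_k/n+u_k+w_k$, with $x_0=0$. Let $P$ be uniform on $\mathbb W=\{0,1/n,\dots,(n-1)/n\}^N$. Then $\|w\|\le\sqrt N$, and the bounded differences inequality gives two-sided CoM with $h(s)=\min\{1,2e^{-2s^2/N}\}$.

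List the subsets $S_j\subseteq\mathbb W$ of size at most $M$, and let $\mathbb U$ contain the inputs $u^{(j)}=(0,\dots,0,2j)$. By uniqueness of base-$n$ expansions, distinct pairs $(j,w)$ give values of $x_N$ at least $2\gamma:=n^{-N}$ apart. Hence there is a 1-Lipschitz $\alpha$ such that $\varphi=\Diamond_{[N,N]}\{\alpha\ge0\}$ has robustness
$$\varrho(u^{(j)},w)=r_0+Lt+\begin{cases}\gamma,&w\in S_j,\\-\gamma,&w\notin S_j.\end{cases}$$

Choose $S_j$ to be the set of samples. Distinct points of $\mathbb W$ are at least $1/n$ apart, and $r\le1/(2n)$. Therefore $u^{(j)}$, $\lambda=2\gamma n$ and $y^i=r_0+Lt+\gamma$ are feasible for (7). However, $P(S_j)\le1/4$, so $\mathbb E\varrho\le r_0+Lt-\gamma/2$. ∎

**Remark 3.** This example also separates the CoM approach from the conditional value at risk (CVaR) approach of [1]. Lower $\alpha$ by $Lt$. Any law $Q$ on $\mathbb W$ within Wasserstein distance $r$ of $\hat P$ puts mass at most $nr$ outside $S_j$. Hence, for $r\le\varepsilon/(2n)$,
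$$\mathrm{CVaR}^Q_{1-\varepsilon}(-\varrho)\le-r_0-\gamma+2\gamma nr/\varepsilon\le-r_0.$$
The distributionally robust CVaR constraint thus accepts an input with $P\{\varrho\ge r_0\}\le1/4$. For $\varepsilon<3/4$, it needs a radius of order at least $M^{-1/N}$ on this family. By Theorem 1, program (7) is safe on the same family with a radius of order $M^{-1/2}$ up to logarithms, for fixed $N$ and large $M$.

## VI. Conclusions

Under Lipschitz predicates, light tails and CoM, the sample exponent needed for the DRP of [1] to certify its chance constraint is governed by the dimension seen by a single predicate. For $p\ge3$, $m\ge5$ and regular one-sided concentration, we determined the worst-case sample size up to constants, for small radii and $m$ at most polynomial in $1/r$. The improvement comes from analyzing the CoM margin and the Wasserstein radius together, since the intermediate ECP can fail at these radii.

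The constants have not been optimized for numerical use. Open questions include the exact joint dependence on $m$ and $r$ for $p\le2$, and a matching lower bound under two-sided CoM.
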